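# Long-step methods and short certificates for second-order cone programming

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider monotone semidefinite linear complementarity problems of order $n$ whose diagonal blocks have order at most two. They include all second-order cone programs. Suppose that, for the central point $(X,Y)$ with parameter $\mu$, only the integer parts of the logarithms of the traces of its blocks are given. We show that a long-step infeasible-interior-point method then finds a strictly feasible, well-centered point for this $\mu$ by solving $O(n^2(n\log n+\log T))$ linear systems, where $T=\log_2(4+\operatorname{tr}X\operatorname{tr}Y/\mu)$. The constant is absolute, and neither strict complementarity nor nondegeneracy is assumed. It follows that exact second-order cone feasibility lies in $\mathrm{UP}^{\mathrm{PosSLP}}\cap\mathrm{coUP}^{\mathrm{PosSLP}}$, and that it lies in NP if and only if PosSLP, the sign problem for arithmetic circuits, does. For larger blocks the bound has an additional term. How to find the integer parts quickly remains open.

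**Keywords:** semidefinite linear complementarity problems, infeasible-interior-point methods, long-step methods, second-order cone programming, straight-line programs.

## 1. Introduction

We study the problem

$$(SDLCP)\qquad P(X)+Q(Y)=q,\qquad XY=0,\qquad X,Y\succeq0$$

in the space $\mathcal S$ of real symmetric block diagonal matrices $X=\operatorname{diag}(X_1,\dots,X_k)$ of order $n\ge2$, with prescribed orders of the blocks. We write $\bar n:=\dim\mathcal S$ and $\langle X,Y\rangle:=\operatorname{tr}XY$. The symbol $\|\cdot\|$ denotes the Frobenius norm of a matrix or of a pair of matrices, and $\|\cdot\|_2$ the spectral norm. The maps $P,Q:\mathcal S\to\mathbb R^{\bar n}$ are linear. A pair $Z=(X,Y)$ is *strictly feasible* if it satisfies the linear equation and $X,Y\succ0$. The following is assumed throughout.

**Assumption 1.1**

(a) $\{P(X)+Q(Y)\mid X,Y\in\mathcal S\}=\mathbb R^{\bar n}$.

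(b) $P(X)+Q(Y)=0$ implies $\langle X,Y\rangle\ge0$.

For $\mu>0$, the *central point* $Z(\mu)=(X(\mu),Y(\mu))$ is defined by

$$P(X)+Q(Y)=q,\qquad XY=\mu I,\qquad X,Y\succ0. \tag{1}$$

We use two known results. The first is due to Kojima, Shindoh and Hara (1997). Its block diagonal version follows by requiring the off-diagonal blocks of $X$ to vanish and leaving those of $Y$ free.

**Theorem 1.1** *If there is a strictly feasible point, then (1) has exactly one solution for each $\mu>0$.*

The second, needed only in Section 4, follows from the bounds of Grigor'ev and Vorobjov (1988); see also Basu and Roy (2010).

**Theorem 1.2** *There is a constant $c$ with the following property. If a system of equations and weak inequalities of degree at most two, with integer coefficients and of encoding length $L$, has a real solution, then it has one of norm at most $2^{2^{cL^2}}$.*

If $(SDLCP)$ is merely solvable, one replaces $q$ by $q+r\bar q$, where $\bar q:=P(I)+Q(I)-q$ and $0<r\le1$. The new problem is strictly feasible, and its central points with $\mu=r$ form the infeasible central path. Preiß and Stoer (2004) proved that this path and its weighted variants are analytic at $r=0$ when a strictly complementary solution exists. On this basis, Preiß and Stoer (2003) constructed long-step methods of arbitrarily high local order. Superlinear convergence under strict complementarity had been obtained before, for instance by Luo, Sturm and Zhang (1998). Recently, Mohammad-Nezhad, Sampourmahani and Terlaky (2026) replaced strict complementarity, for semidefinite programs, by a regularity condition on reparametrized paths.

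High-order methods of this kind deliver $T$ digits in $O(\log T)$ steps, but only after $\mu$ has passed a threshold that depends on the problem. Uniform bounds with a factor $\log T$ are known from real algebraic geometry (Renegar, 1992), but they are exponential in the dimension, as are the exact methods of Porkolab and Khachiyan (1997). Following the central path by line segments does not avoid this. Allamigeon, Benchimol, Gaubert and Joswig (2018) gave linear programs for which this takes exponentially many steps, although $\log T$ grows only linearly with the dimension.

We ask what information is missing before fast convergence sets in. For blocks of order at most two, we show that the $2k$ integers

$$a_i=\lfloor\log_4\operatorname{tr}X_i(\mu)\rfloor,\qquad b_i=\lfloor\log_4\operatorname{tr}Y_i(\mu)\rfloor,\qquad i=1,\dots,k, \tag{2}$$

are enough. Put

$$T(\mu):=\log_2\bigl(4+\operatorname{tr}X(\mu)\operatorname{tr}Y(\mu)/\mu\bigr).$$

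Given (2), the region of quadratic convergence of Newton's method for (1) is reached after

$$O\bigl(n^2(n\log n+\log T(\mu))\bigr)$$

linear systems, with an absolute constant (Theorem 3.2). For diagonal matrices this is to be expected, since (2) then locates $Z(\mu)$ up to constant factors. For blocks of order two, (2) says nothing about the eigenvectors, and the number of their digits that must be found can be proportional to $T(\mu)$. For blocks of arbitrary order we prove a bound with an additional term (Theorem 3.1).

Blocks of order two suffice for second-order cone programming, because

$$\Bigl(\sum_l v_l^2\Bigr)^{1/2}\le t\quad\Longleftrightarrow\quad\exists u:\ \begin{pmatrix}t&v_l\\v_l&u_l\end{pmatrix}\succeq0\ \text{ for all } l,\quad\sum_lu_l\le t. \tag{3}$$

It is not known whether exact feasibility of such constraints is in NP. All solutions may be irrational or have exponentially many digits; see Pataki and Touzov (2024) on the question of representing large solutions concisely. Ramana (1997) placed semidefinite feasibility in $\mathrm{NP}\cap\mathrm{coNP}$ in the real number model, where a certificate is a vector of real numbers.

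In the other direction, Tarasov and Vyalyi (2008) reduced the problem PosSLP to semidefinite feasibility. PosSLP asks whether an integer, given by a straight-line program that starts from $1$ and uses $+,-,\times$, is positive. An oracle for it provides exactly the power of unit-cost rational arithmetic (Allender, Bürgisser, Kjeldgaard-Pedersen and Miltersen, 2009).

We show that for second-order cone programming the integers (2) play the role that an optimal basis plays in linear programming. They form a unique certificate, with polynomially many bits, from which feasibility is decided by polynomially many rational operations (Theorem 4.1). Thus PosSLP is the only obstacle to membership in NP. We do not know how to find (2) within the same bound, and the corresponding question for general semidefinite programs remains open.

Several ingredients of the method are borrowed. Sorting the variables into layers by magnitude is the idea of Vavasis and Ye (1996) for linear programming. The steps are of the predictor-corrector type of Mizuno, Todd and Ye (1993). Compatibility, as defined below, is membership in the enlargement of a monotone operator in the sense of Burachik, Iusem and Svaiter (1997). The convex function in Lemma 2.3 is of the kind studied by Kempf and Ness (1979).

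## 2. A long-step method for one layer

We call an affine subspace $\mathcal L\subset\mathcal S\times\mathcal S$ a *monotone plane* if it has dimension $\bar n$ and $\langle X-X',Y-Y'\rangle\ge0$ for any two of its points. By Assumption 1.1, the solutions of $P(X)+Q(Y)=q$ form a monotone plane. A pair $Z^*=(X^*,Y^*)$, not necessarily in $\mathcal L$, is *$\varepsilon$-compatible* with $\mathcal L$ if

$$\langle X-X^*,Y-Y^*\rangle\ge-\varepsilon\quad\text{for all }(X,Y)\in\mathcal L.$$

For $X\succ0$ and $\nu>0$, the *scaling at $(X,\nu)$* is the map

$$(U,V)\mapsto(\tilde U,\tilde V):=\bigl(X^{-1/2}UX^{-1/2},\ X^{1/2}VX^{1/2}/\nu\bigr).$$

It divides $\langle U,V\rangle$ by $\nu$, so it maps monotone planes to monotone planes. We put $\|(U,V)\|_{X,\nu}:=\|(\tilde U,\tilde V)\|$. The identity $\|(U,V)\|^2=\|U+V\|^2-2\langle U,V\rangle$ has the following consequences for every monotone plane and every scaling.

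**Property 2.1**

(a) The distance of two points $(U,V),(U',V')\in\mathcal L$ in the norm $\|\cdot\|_{X,\nu}$ is at most $\|(\tilde U+\tilde V)-(\tilde U'+\tilde V')\|$. In particular, $(U,V)\mapsto\tilde U+\tilde V$ maps $\mathcal L$ bijectively onto $\mathcal S$.

(b) An $\varepsilon$-compatible pair has distance at most $\sqrt{2\varepsilon/\nu}$ from $\mathcal L$ in this norm. (Take the point of $\mathcal L$ with the same scaled sum.)

By (a), for each real $c$ exactly one point $(U,V)\in\mathcal L$ satisfies $\tilde U+\tilde V=cI$, that is,

$$V+\nu X^{-1}UX^{-1}=c\,\nu X^{-1}. \tag{4}$$

We call it the *predictor point* of $(X,\nu,\mathcal L)$ if $c=1$, and the *corrector point* if $c=2$. For $Z=(X,Y)$ with $X\succ0$, and for the predictor point $(U,V)$, we put

$$\delta(Z,\nu):=\|X^{1/2}YX^{1/2}/\nu-I\|,\qquad\kappa:=\|\tilde U\tilde V\|.$$

The squares $\delta^2=\operatorname{tr}((XY/\nu-I)^2)$ and $\kappa^2=\operatorname{tr}((UV/\nu)^2)$ are rational expressions. Note that $\delta<1$ implies $Y\succ0$.

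**Lemma 2.1** *(a) Suppose that $(X,\nu X^{-1})$ has distance $\Delta<1$ from $\mathcal L$ in the norm $\|\cdot\|_{X,\nu}$. Then the corrector point $Z_+=(U,V)$ satisfies $\|\tilde U-I\|\le\Delta$, $U\succ0$ and $\delta(Z_+,\nu)\le\Delta^2$.*

*(b) Let $Z=(X,Y)$, let $(U,V)$ be the predictor point, and let $\kappa<\tau\le1$. Then $Z_+:=\tau Z+(1-\tau)(U,V)$ satisfies $X_+\succ0$ and*

$$\delta(Z_+,\tau\nu)\le\kappa/\tau+2\delta(Z,\nu).$$

*Proof.* (a) Write $\tilde U=I+D$ and $\tilde V=I-D$. If $(I+A,I+B)$ is the scaled image of any point of $\mathcal L$, then

$$0\le\langle A-D,B+D\rangle=\|(A+B)/2\|^2-\|D-(A-B)/2\|^2 .$$

Hence $\|D\|\le(\|A+B\|+\|A-B\|)/2\le\|(A,B)\|$, and so $\|D\|\le\Delta$. The last claim follows because $UV/\nu$ is similar to $I-D^2$.

(b) The matrices $F:=\tau I+(1-\tau)\tilde U$ and $F':=\tau I+(1-\tau)\tilde V$ satisfy

$$F+F'=(1+\tau)I,\qquad FF'=\tau I+(1-\tau)^2\tilde U\tilde V\succ0.$$

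Thus $0\prec F\prec2I$. The matrix $X_+Y_+/\nu$ is similar to $FF'+\tau F^{1/2}(\tilde Y-I)F^{1/2}$, which gives the bound. ∎

For $Z\in\mathcal L$ we have $\Delta\le\delta(Z,\nu)$. So a corrector step replaces a value $\delta<1$ by at most $\delta^2$.

In the rest of this section, $\mathcal L$ is a monotone plane with direction space $\mathcal N$, and $\varepsilon\in(0,1]$ and $\gamma_0\in(0,1/2]$ are given. The pair $Z^*$ in the next assumption enters only the analysis.

**Assumption 2.1** There is a pair $Z^*=(X^*,Y^*)$ with $X^*,Y^*\succ0$ such that

(a) $Z^*$ is $\varepsilon$-compatible with $\mathcal L$, $X^*Y^*=\varepsilon_*I$ for some $\varepsilon_*\le\varepsilon$, and $X^*+Y^*\preceq I$;

(b) $X^*+Y^*\succeq\gamma_0I$.

Let $E:=(I,I)$. For $0\le r\le1$ and any $Z^\flat\in\mathcal L$ put

$$\mathcal L_r:=\mathcal L+r(E-Z^\flat),\qquad Z^r=(X^r,Y^r):=(1-r)Z^*+rE .$$

The plane $\mathcal L_r$ does not depend on $Z^\flat$; it corresponds to the right-hand side $q+r\bar q$. For $r<1$ we have $\mathcal L_r-Z^r=(1-r)(\mathcal L-Z^*)$, and $\mathcal L_1-E=\mathcal N$. Therefore $Z^r$ is $\varepsilon$-compatible with $\mathcal L_r$. Part (a) of the assumption also gives

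$$X^r\succeq X^*,\quad Y^r\succeq Y^*,\quad X^r,Y^r\succeq rI,\quad\langle X^r,Y^r\rangle\le n(\varepsilon+r). \tag{5}$$

We call $Z=(X,Y)$ *centered at $r$* if $Z\in\mathcal L_r$, $X\succ0$ and $\delta(Z,\nu)\le1/8$, where $\nu:=\max\{r,\varepsilon\}$. For such a point,

$$\langle X^r,Y\rangle+\langle X,Y^r\rangle\le\langle X,Y\rangle+\langle X^r,Y^r\rangle+\varepsilon\le\tfrac{33}{8}n\nu .$$

Since $Y\succeq\frac78\nu X^{-1}$, this yields

$$\langle X^r,X^{-1}\rangle+\langle X,Y^r\rangle/\nu\le5n. \tag{6}$$

The first consequence is the usual short step.

**Lemma 2.2** *Let Assumption 2.1(a) hold, let $Z$ be centered at $r$, and suppose that $r\ge\varepsilon$ or $\varepsilon_*=\varepsilon$. Let $r'\ge0$ with $0\le r-r'\le\nu/(100n)$, and put $\nu':=\max\{r',\varepsilon\}$. Then the corrector point of $(X,\nu',\mathcal L_{r'})$ is centered at $r'$.*

*Proof.* If $\varepsilon_*=\varepsilon$, then $X^*,Y^*\succeq\varepsilon I$. So in both cases (5) gives $X^r,Y^r\succeq\nu I$. Consequently $0\preceq I-X^*\preceq X^r/\nu$ and $0\preceq I-Y^*\preceq Y^r/\nu$, and (6) implies $\|E-Z^*\|_{X,\nu}\le5n/\nu$.

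Choose $Z^\flat\in\mathcal L$ with $\|Z^\flat-Z^*\|_{X,\nu}\le\sqrt2$. The point $Z-(r-r')(E-Z^\flat)$ lies in $\mathcal L_{r'}$. Its distance from $(X,\nu'X^{-1})$ in the norm $\|\cdot\|_{X,\nu}$ is at most

$$\frac18+\frac{5n+\sqrt2+\sqrt n}{100n}\le\frac15 .$$

Since $\nu'\ge0.99\,\nu$, the distance in the norm $\|\cdot\|_{X,\nu'}$ is at most $1/4$. Now apply Lemma 2.1(a). ∎

We next show that short steps are needed only near $O(\bar n)$ values of $r$. In each block choose an orthonormal basis in which $X^*$ and $Y^*$ are diagonal, with entries $x_j$ and $y_j$. Let $B:=\{j\mid x_j\ge y_j\}$, and let $N$ be its complement. By Assumption 2.1,

$$x_j\ge\frac{\gamma_0}2,\ \ y_j\le\frac{2\varepsilon}{\gamma_0}\quad(j\in B),\qquad y_j\ge\frac{\gamma_0}2,\ \ x_j\le\frac{2\varepsilon}{\gamma_0}\quad(j\in N). \tag{7}$$

Define orthogonal projectors on $\mathcal S\times\mathcal S$ as follows. Applied to $(U,V)$, the projector $\Pi_0$ retains $U_{BB}$ and $V_{NN}$, the projector $\Pi_2$ retains $U_{NN}$ and $V_{BB}$, and $\Pi_1$ retains the remaining entries. Let $J:=\Pi_1+2\Pi_2$.

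Let $D_r$ be the diagonal matrix with entries $1$ on $B$ and $r$ on $N$, and put $s:=\ln(1/r)$. Then the scaling at $(D_r,r)$ is the map $e^{sJ/2}$. Let $\Psi_s$ be the orthogonal projector onto $\mathcal N_s:=e^{sJ/2}\mathcal N$, and let

$$\omega(s):=\|(I-\Psi_s)J\Psi_s\|.$$

This number measures how far $\mathcal N_s$ is from being invariant under $J$. For $z\in\mathcal N_s$, the distances of $Jz$ and $J^2z$ from $\mathcal N_s$ are at most $\omega\|z\|$ and $4\omega\|z\|$, respectively. Because $\Pi_0=I-\frac32J+\frac12J^2$ and $\Pi_1=2J-J^2$, we obtain for every $z\in\mathcal S\times\mathcal S$

$$\operatorname{dist}(\Pi_jz,\mathcal N_s)\le6\,\omega(s)\|z\|+\operatorname{dist}(z,\mathcal N_s),\qquad j=0,1. \tag{8}$$

**Lemma 2.3** *There is a set $\Sigma\subset\mathbb R$ of at most $2\bar n$ points such that $\omega(s)\le2e^{-d/2}$ whenever $\operatorname{dist}(s,\Sigma)\ge d\ge3$.*

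*Proof.* Use an orthonormal eigenbasis of $J$, and let the columns of $M$ form a basis of $\mathcal N$. For $f(s):=\ln\det(M^Te^{sJ}M)$, differentiation gives

$$f''(s)=\operatorname{tr}(\Psi_sJ^2)-\operatorname{tr}(\Psi_sJ\Psi_sJ)=\omega(s)^2 .$$

By the Cauchy–Binet formula, $e^{f(s)}=\sum_{j=0}^{2\bar n}c_je^{js}$ with $c_j\ge0$. Hence $f''(s)$ is the variance of the index $j$ under weights proportional to $c_je^{js}$.

Let $\Sigma$ be the set of kinks of the function $\max_{c_j>0}(\ln c_j+js)$. If $\operatorname{dist}(s,\Sigma)\ge d$, one index $j_0$ attains this maximum on all of $[s-d,s+d]$. Comparison at the endpoints gives $c_je^{js}\le e^{-|j-j_0|d}c_{j_0}e^{j_0s}$ for all $j$. For $d\ge3$ we conclude that

$$f''(s)\le2\sum_{i\ge1}i^2e^{-id}\le4e^{-d}.\qquad∎$$

The data determine where the points of $\Sigma$ lie, but the bound on their number depends only on the dimension. This is the source of the uniformity of our estimates. Put

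$$\Lambda:=10n/\gamma_0,\qquad\Theta:=\Lambda^{10}.$$

**Lemma 2.4** *Let Assumption 2.1 hold, let $Z=(X,Y)$ be centered at $r=e^{-s}\ge\varepsilon$, and put*

$$\theta:=\omega(s)+\delta(Z,r)+\sqrt{\varepsilon/r}+r .$$

*If $\Theta\theta\le1$, then the predictor point of $(X,r,\mathcal L)$ satisfies $\kappa\le\Theta\theta$.*

*Proof.* A hat denotes the scaling at $(D_r,r)$, and a tilde the scaling at $(X,r)$. Let $W:=\hat X$ and $K:=W^{-1}$.

By (5) and (7), the diagonal matrices $\hat X^r$ and $\hat Y^r$ have their diagonal entries in $[\gamma_0/2,\,3/\gamma_0]$. Hence $\|\hat Z^r\|\le\Lambda$, and (6) gives

$$\operatorname{tr}W+\operatorname{tr}K\le\Lambda. \tag{9}$$

Up to congruence by the orthogonal matrix $X^{-1/2}D_r^{1/2}W^{1/2}$, we have $\tilde U=W^{-1/2}\hat UW^{-1/2}$ and $\tilde V=W^{1/2}\hat VW^{1/2}$ for every pair $(U,V)$. So the two scaled norms differ by a factor of at most $\Lambda$.

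Let $z:=(W,K)-\hat Z^r$. Then $\|z\|\le2\Lambda$. Since $Z\in\mathcal L_r$ and $Z^r$ is $\varepsilon$-compatible with $\mathcal L_r$,

$$\operatorname{dist}(z,\mathcal N_s)\le\|\hat Y-K\|+\sqrt{2\varepsilon/r}\le\Lambda\,\delta(Z,r)+\sqrt{2\varepsilon/r}.$$

By (8),

$$\operatorname{dist}(\Pi_jz,\mathcal N_s)\le12\Lambda\theta,\qquad j=0,1. \tag{10}$$

We first use (10) with $j=1$. The pair $\Pi_1z=\Pi_1(W,K)$ has norm at most $\Lambda$. The two components of its orthogonal projection onto $\mathcal N_s$ have a nonnegative scalar product. Therefore the scalar product of its own components is at least $-12\Lambda^2\theta$. On the other hand, $K_{NB}=-W_{NN}^{-1}W_{NB}K_{BB}$, so by (9) this scalar product equals

$$-2\operatorname{tr}\bigl(W_{BN}W_{NN}^{-1}W_{NB}K_{BB}\bigr)\le-2\Lambda^{-2}\|W_{BN}\|^2 .$$

It follows that

$$\|W_{BN}\|^2\le6\Lambda^4\theta. \tag{11}$$

Now define $Z'=(X',Y')$ by

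$$\hat X':=\begin{pmatrix}W_{BB}-W_{BN}W_{NN}^{-1}W_{NB}&0\\0&0\end{pmatrix},\qquad\hat Y':=\begin{pmatrix}0&0\\0&W_{NN}^{-1}\end{pmatrix}.$$

Then $\hat Y'W\hat Y'=\hat Y'$ and $\hat X'=W-W\hat Y'W$. This means that $\tilde X'$ and $\tilde Y'$ are orthogonal projectors with sum $I$.

To see that $Z'$ is close to $\mathcal L$, write

$$\hat Z'=\bigl(\hat Z'-\Pi_0(W,K)\bigr)+\Pi_0z+\bigl(\Pi_0\hat Z^r-\hat Z^*\bigr)+\hat Z^*.$$

The four terms are estimated as follows.

1. Since $K_{NN}-W_{NN}^{-1}=W_{NN}^{-1}W_{NB}K_{BB}W_{BN}W_{NN}^{-1}$, the first has norm at most $12\Lambda^7\theta$ by (9) and (11).
2. The second is within $12\Lambda\theta$ of $\mathcal N_s$ by (10).
3. The third equals $r\Pi_0(E-Z^*)-\Pi_2Z^*/r$. By (7), its norm is at most $\Lambda\theta$.
4. The fourth is within $\sqrt2\,\theta$ of the scaled plane $\hat{\mathcal L}$ by Property 2.1(b).

Thus $\operatorname{dist}(\hat Z',\hat{\mathcal L})\le\Lambda^8\theta$, and there is a $Z''\in\mathcal L$ with $\|Z''-Z'\|_{X,r}\le\Lambda^9\theta$.

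The predictor point $(U,V)$ has the same scaled sum $I$ as $Z'$. By Property 2.1(a), it is within $\sqrt2\Lambda^9\theta$ of $Z''$. So $F:=\tilde U-\tilde X'$ satisfies $\|F\|\le3\Lambda^9\theta\le1$. Finally,

$$\tilde U\tilde V=\tilde U-\tilde U^2=\tilde Y'F\tilde Y'-\tilde X'F\tilde X'-F^2,$$

whence $\kappa\le\|F\|+\|F\|^2\le\Theta\theta$. ∎

We can now define the method. Let $\tau_m:=\Theta^{-2^m}$ for $m\ge0$. The method maintains $r\in[\varepsilon,1]$, an integer $m\ge0$, and a point $Z$ centered at $r$ with

$$\delta(Z,r)\le\tau_m^8. \tag{12}$$

It starts with $Z=E$, $r=1$, $m=0$. While $r>\varepsilon$, it computes the predictor point $(U,V)$ of $(X,r,\mathcal L)$ and tries $l=m+1,m,\dots,0$ until

$$\kappa\le\tau_l^2\quad\text{and}\quad\tau_lr\ge\varepsilon. \tag{13}$$

*Long iteration.* If such an $l$ is found, set $m:=l$, $Z:=\tau_lZ+(1-\tau_l)(U,V)$ and $r:=\tau_lr$. Then take four corrector steps in $\mathcal L_r$.

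*Short iteration.* Otherwise reduce $r$ to $\max\{\tau_0r,\varepsilon\}$ by $O(n\log\Theta)$ steps as in Lemma 2.2. Then set $m:=0$ and restore (12) by $O(\log\log\Theta)$ corrector steps.

A long iteration preserves (12). Indeed, $l\le m+1$ gives $\delta(Z,r)\le\tau_l^4$ before the step. By Lemma 2.1(b), the value after the step is at most $\tau_l+2\tau_l^4\le\tau_l^{1/2}$. Four corrector steps reduce it to at most $\tau_l^8$.

**Theorem 2.1** *Under Assumption 2.1, the method stops after solving*

$$O\bigl(\bar n\,(n\log(n/\gamma_0)+\log(2+\ln(1/\varepsilon)))\bigr)$$

*linear systems, with an absolute constant. Its last iterate satisfies*

$$X^*\preceq5nX,\qquad Y^*\preceq5n\varepsilon X^{-1}. \tag{14}$$

*Proof.* The inequalities (14) follow from (5) and (6) at $r=\varepsilon$.

Let $u:=\ln\Theta$ and $S:=\ln(1/\varepsilon)$. Add $0$ and $S$ to the set $\Sigma$ of Lemma 2.3, and put $d(s):=\operatorname{dist}(s,\Sigma)$. We claim that

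$$l\le m+1\ \text{ and }\ d(s)\ge8\cdot2^lu\quad\text{imply (13).} \tag{15}$$

In this case both $r$ and $\varepsilon/r$ are at most $e^{-d(s)}\le\tau_l^8$, which gives the second part of (13). By Lemma 2.3 and (12), $\theta\le4e^{-d(s)/2}+\tau_l^4\le5\tau_l^4$. Hence $\Theta\theta\le\tau_l^2$, and Lemma 2.4 gives the first part.

Let $s_j$ be the value of $s$ at the start of iteration $j$, and let $h_j:=2^mu$, with the value of $m$ at its end. Except in the last iteration, $s_{j+1}=s_j+h_j$. We show by induction that

$$h_j\ge\max\{u,\ d(s_j)/16\}. \tag{16}$$

This is clear whenever $d(s_j)<16u$, in particular in the first iteration. Otherwise let $l$ be the largest integer with $8\cdot2^lu\le d(s_j)$. The induction hypothesis gives $d(s_j)\le d(s_{j-1})+h_{j-1}\le17h_{j-1}$. So $l\le m+1$ for the current $m$, and (15) yields $h_j\ge2^lu>d(s_j)/16$.

By (16), at most $33|\Sigma|$ iterations start with $d(s_j)<16u$. By (15), these include all short iterations. For each $i\ge0$, the starting points with $16\cdot2^iu\le d(s_j)<32\cdot2^iu$ lie in $|\Sigma|$ intervals of length $64\cdot2^iu$, and they are at least $2^iu$ apart. So there are at most $65|\Sigma|$ of them. Since $d(s_j)\le S$, only $O(\log(2+S))$ values of $i$ occur. The bound follows from $|\Sigma|\le2\bar n+2$. ∎

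Since $m$ rises by at most one per iteration, the total number of tests (13) is at most proportional to the number of iterations. All estimates of this section remain valid if $n$ is replaced throughout by a larger integer.

## 3. The layered method

We return to $(SDLCP)$. Let $\mathcal L$ be the plane $P(X)+Q(Y)=q$, and suppose that $Z^*:=Z(\mu)$ exists. We say that positive numbers $\sigma_i,\rho_i$ and a number $\gamma\in(0,1/2]$ form a *profile* of $Z^*$ if

$$\gamma\rho_iI\preceq X_i^*/\sigma_i+\sigma_iY_i^*\preceq\rho_iI,\qquad i=1,\dots,k. \tag{17}$$

Assume that a profile is given, and order the blocks so that $\rho_1\ge\dots\ge\rho_k$. Since $X^*Y^*=\mu I$, we have $\rho_k\ge2\sqrt\mu$. Let $T:=\log_2(\rho_1^2/\mu)\ge2$. Repeated squaring and binary search give, in $O(\log T)$ operations, a number $\rho_{k+1}=2^{-l}\rho_k$ with $\mu\le\rho_{k+1}^2\le4\mu$.

The method has $k+1$ phases. In phase $j\le k$, the first $j$ blocks form the layer to which Section 2 is applied. On the other blocks, complementarity is replaced by a linear equation.

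Put $C:=5n^2$. At the start of phase $j$ we have matrices $G_i\succ0$, $i<j$, with

$$X_i^*\preceq C\rho_jG_i,\qquad Y_i^*\preceq C\rho_jG_i^{-1}. \tag{18}$$

For $j=1$ this condition is empty.

Let $j\le k$. We first limit the spectra of the $G_i$, which prevents the constants from growing with $j$. For $i\ge j$ put $H_i:=\sigma_iI$. For $i<j$ put $t_i:=\rho_j/\rho_i\le1$ and

$$H_i:=\sigma_i(G_i+t_i\sigma_iI)(\sigma_iI+t_iG_i)^{-1}.$$

An eigenvalue $g$ of $G_i/\sigma_i$ corresponds to the eigenvalue $(g+t_i)/(1+t_ig)$ of $H_i/\sigma_i$. Hence

$$t_i\sigma_iI\preceq H_i\preceq\frac{\sigma_i}{t_i}I,\qquad H_i\preceq G_i+t_i\sigma_iI,\qquad H_i^{-1}\preceq G_i^{-1}+\frac{t_i}{\sigma_i}I. \tag{19}$$

Let $R:=2(C+1)\rho_j$ and $\gamma_0:=\gamma/(2C+2)$, and let a check denote the scaling at $(RH,R^2)$. We claim that

$$\gamma_0I\preceq\check X_i^*+\check Y_i^*\preceq I\quad(i\le j),\qquad\check X_i^*+\check Y_i^*\preceq\frac{\rho_{j+1}}RI\quad(i>j). \tag{20}$$

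For $i\ge j$ this follows at once from (17). Let $i<j$. By (17)–(19),

$$R\|\check X_i^*\|_2=\|(X_i^*)^{1/2}H_i^{-1}(X_i^*)^{1/2}\|_2\le C\rho_j+t_i\rho_i=R/2,$$

and the same bound holds for $R\|\check Y_i^*\|_2$. This proves the upper bound.

For the lower bound, let $x$ and $\xi$ be the $l$-th largest eigenvalues of $X_i^*$ and $H_i^{-1/2}X_i^*H_i^{-1/2}$, respectively. The minimax principle and (19) give $t_ix/\sigma_i\le\xi\le x/(t_i\sigma_i)$. Therefore

$$\xi+\mu/\xi\ge t_i(x/\sigma_i+\sigma_i\mu/x)\ge t_i\gamma\rho_i=\gamma_0R .$$

The numbers $\xi+\mu/\xi$ are the eigenvalues of $R(\check X_i^*+\check Y_i^*)$, so (20) is proved.

Now consider the points of $\mathcal L$ that satisfy

$$X_i/\sigma_i+\sigma_iY_i=0,\quad\text{that is,}\quad\check X_i+\check Y_i=0\qquad(i>j). \tag{21}$$

Let $\mathcal L^{(j)}$ consist of the first $j$ blocks of their scaled images. By Property 2.1(a), $\mathcal L^{(j)}$ is parametrized bijectively by the sums $\check X_i+\check Y_i$, $i\le j$. For the scaled difference $(U,V)$ of two of these points,

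$$\sum_{i\le j}\langle U_i,V_i\rangle\ge-\sum_{i>j}\langle U_i,V_i\rangle=\sum_{i>j}\|U_i\|^2\ge0 .$$

Thus $\mathcal L^{(j)}$ is a monotone plane for the first $j$ blocks.

If $(U,V)$ is instead the scaled difference between one of these points and $Z^*\in\mathcal L$, then (20) and (21) give

$$\sum_{i\le j}\langle U_i,V_i\rangle\ge-\sum_{i>j}\langle U_i,V_i\rangle\ge-\frac14\sum_{i>j}\|U_i+V_i\|^2\ge-\varepsilon,\qquad\varepsilon:=\frac{n\rho_{j+1}^2}{R^2}<1 .$$

Also $\check X^*\check Y^*=(\mu/R^2)I$ with $\mu/R^2\le\varepsilon$. Hence the first $j$ blocks of $\check Z^*$ satisfy Assumption 2.1 for $\mathcal L^{(j)}$.

We run the method of Section 2 on $\mathcal L^{(j)}$. Let $X_i$, $i\le j$, be the blocks of its last iterate in the original variables. Then (14) reads

$$X_i^*\preceq5nX_i,\qquad Y_i^*\preceq5n\varepsilon R^2X_i^{-1}=5n^2\rho_{j+1}^2X_i^{-1}.$$

So the matrices $G_i:=X_i/\rho_{j+1}$ satisfy (18) for phase $j+1$.

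In phase $k+1$ we put $R:=2C\rho_{k+1}$ and scale $\mathcal L$ at $(RG,R^2)$. By (18), Assumption 2.1(a) holds with

$$\varepsilon=\varepsilon_*=\mu/R^2\ge1/(16C^2).$$

Starting from $E$, Lemma 2.2 leads from $r=1$ to $r=0$ in $O(n\log n)$ steps. In the original variables, the result is a point $Z\in\mathcal L$ with $X\succ0$ and $\delta(Z,\mu)\le1/8$.

No square roots have to be computed, because (4), $\delta$ and $\kappa$ are invariant under scalings. In the original variables, phase $j\le k$ starts at the pair $(X^0,Y^0)$ whose blocks are $(RH_i,RH_i^{-1})$ for $i\le j$ and zero otherwise. Each of its linear systems consists of three parts: equation (4) on the first $j$ blocks with $\nu=R^2r$, equation (21) on the other blocks, and

$$P(U)+Q(V)=q+r\bigl(P(X^0)+Q(Y^0)-q\bigr),$$

where the last term is omitted for predictor points. The last phase is analogous. Each system can be set up and solved with $O(\bar n^3)$ rational operations and comparisons.

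In every phase, $\ln(1/\varepsilon)=O(T+\log n)$. Adding up the bounds of Theorem 2.1, we have proved:

**Theorem 3.1** *Suppose that Assumption 1.1 holds, that $Z(\mu)$ exists, and that a profile (17) of $Z(\mu)$ is given. Let $T=\log_2(\max_i\rho_i^2/\mu)$. Then the layered method finds a strictly feasible point $Z$ with $\delta(Z,\mu)\le1/8$ by solving*

$$O\bigl(k\bar n\,(n\log(n/\gamma)+\log T)\bigr)$$

*linear systems, with an absolute constant. It uses only rational operations and comparisons.*

The point found satisfies $\langle X,Y\rangle\le\frac98n\mu$. Let $\delta:=\delta(Z,\mu)$. By Lemma 2.1(a), further corrector steps change $X$ by relative amounts of at most $\delta,\delta^2,\delta^4,\dots$ They therefore converge to the solution of (1), and

$$(1-2\delta)X\preceq X(\mu)\preceq(1+2\delta)X. \tag{22}$$

For blocks of order at most two, $\gamma$ can be taken to be an absolute constant, however degenerate the problem is.

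**Theorem 3.2** *Suppose that Assumption 1.1 holds, that all blocks have order at most two, and that $Z(\mu)$ exists. Let integers $a_i,b_i$ be given that differ from those in (2) by at most a given integer $w\ge0$. Then, from the numbers $2^{a_i}$ and $2^{b_i}$, the layered method finds a strictly feasible point $Z$ with $\delta(Z,\mu)\le1/8$ by solving*

$$O\bigl(n^2\,(n(w+\log n)+\log T(\mu))\bigr)$$

*linear systems, with an absolute constant.*

*Proof.* Fix a block. Let $\alpha:=\operatorname{tr}X_i^*$, $\beta:=\operatorname{tr}Y_i^*$ and $\sigma^*:=\sqrt{\alpha/\beta}$. If the block has order two, then

$$Y_i^*=\mu(X_i^*)^{-1}=\frac{\mu}{\det X_i^*}(\alpha I-X_i^*)=\frac\beta\alpha(\alpha I-X_i^*),$$

where the last equality follows by taking traces. Consequently,

$$X_i^*/\sigma^*+\sigma^*Y_i^*=\sqrt{\alpha\beta}\,I. \tag{23}$$

For a block of order one, the left-hand side equals $2\sqrt{\alpha\beta}$. Now put

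$$\sigma_i:=2^{a_i-b_i},\qquad\rho_i:=2^{a_i+b_i+4w+4},\qquad\gamma:=2^{-8w-5}.$$

The numbers $\sigma_i$ and $\sigma^*$ differ by a factor of at most $2^{2w+1}$, and

$$2^{a_i+b_i-2w}\le\sqrt{\alpha\beta}\le2^{a_i+b_i+2w+2}.$$

So (17) holds. Moreover $\rho_i^2\le2^{12w+8}\alpha\beta$, which gives $T\le T(\mu)+12w+8$. The claim follows from Theorem 3.1, since $k\le n$ and $\bar n\le3n/2$. ∎

**Remark 3.1** Theorem 3.2 applies to every point $(X,Y)$ of the infeasible central path of a solvable problem. Let $\bar Z=(\bar X,\bar Y)$ be any solution. Monotonicity, applied to $(X,Y)$ and $(1-r)\bar Z+rE$, gives

$$\operatorname{tr}(X+Y)\le2n+\operatorname{tr}(\bar X+\bar Y)=:R_0 .$$

Given (2), a positive definite pair with residual $r\bar q$ and gap at most $\frac98nr$ is therefore found with $O(n^2(n\log n+\log\log(R_0/r)))$ linear systems.

**Remark 3.2** The identity (23) has no analogue for larger blocks. If $X_i^*=\operatorname{diag}(t,1,1/t)$ and $\mu=1$, every profile has $\gamma\le2/t$. In such cases the bound of Theorem 3.1 is linear in $T$.

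## 4. Certificates for second-order cone programming

By (3), feasibility of second-order cone constraints with rational data reduces to the following problem, and the reduction preserves strict feasibility.

$(SOCF)$ Given integer matrices $A_0,\dots,A_m\in\mathcal S$ with blocks of order at most two, decide whether $A(y):=A_0+\sum_jy_jA_j\succeq0$ for some $y\in\mathbb R^m$.

Let $L$ be the encoding length of the input. A *rational program* is a straight-line program that starts from $1$ and uses $+,-,\times,\div$. If numerators and denominators are kept separately, an oracle for PosSLP decides the sign of its value. Thus polynomially many rational operations and comparisons can be simulated in polynomial time with this oracle. Recall that UP is defined like NP, except that at most one certificate may be accepted.

We call a positive number *moderate* if it lies between $2^{-2^{p(L)}}$ and $2^{2^{p(L)}}$. Here $p$ is a polynomial that is independent of the instance but may change from one occurrence to the next. By repeated squaring, a moderate power of two has a rational program of polynomial length. It can also be defined by polynomially many quadratic equations, so it may occur as a coefficient when Theorem 1.2 is applied.

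Apply that theorem to the system $A(y)\succeq0$, and to the system $A(y)\succeq\lambda I$, $\lambda t=1$, $t\ge0$. We obtain a moderate power of two $R$, depending only on $L$, such that the number

$$\lambda^*:=\max\{\lambda\mid A(y)\succeq\lambda I,\ |y_j|\le R\text{ for all }j\}$$

is nonnegative exactly if $(SOCF)$ is feasible, and is at least $1/R$ if it is strictly feasible. By duality,

$$\lambda^*=\min\Bigl\{\langle M,A_0\rangle+R\sum_{j\ge1}|\langle M,A_j\rangle|\ \Bigm|\ M\succeq0,\ \operatorname{tr}M=1\Bigr\}.$$

If $\lambda^*<0$, the system

$$M\succeq0,\qquad-t_j\le\langle M,A_j\rangle\le t_j,\qquad\langle M,A_0\rangle+R\sum_jt_j\le-1$$

is therefore solvable. By Theorem 1.2, it has a solution with $\operatorname{tr}M\le R'$, where $R'\ge R$ is a moderate power of two depending only on $L$. Hence

$$\text{either}\quad\lambda^*\ge0\quad\text{or}\quad\lambda^*\le-1/R'. \tag{24}$$

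Consider the pairs

$$\begin{aligned}Y&=\operatorname{diag}\bigl(A(y)-\lambda I,\ (R-y_j)_j,\ (R+y_j)_j\bigr),\\X&=\operatorname{diag}\bigl(M,\ (u_j)_j,\ (v_j)_j\bigr),\qquad\operatorname{tr}M=1,\quad\langle M,A_j\rangle=u_j-v_j,\end{aligned} \tag{25}$$

and let $n$ now denote their order. The direction spaces for $X$ and for $Y$ are orthogonal complements of each other. So (25) defines an $(SDLCP)$ that satisfies Assumption 1.1. Its blocks have order at most two, and it has strictly feasible points. By weak duality, each such point satisfies

$$\lambda\le\lambda^*\le\lambda+\langle X,Y\rangle. \tag{26}$$

Fix $\mu:=1/(2nR')$. The central point $Z(\mu)$ of (25) is the only solution of a system of polynomial length. By Theorem 1.2, the traces of its blocks have a moderate upper bound. They also have a moderate lower bound, since $\operatorname{tr}X_i(\mu)\operatorname{tr}Y_i(\mu)\ge\mu$. The integers (2) for this point therefore have polynomially many bits. They will be the certificate.

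**Theorem 4.1**

*(a) $(SOCF)$ belongs to $\mathrm{UP}^{\mathrm{PosSLP}}\cap\mathrm{coUP}^{\mathrm{PosSLP}}$.*

*(b) $(SOCF)$ belongs to NP if and only if PosSLP does.*

*(c) If $A(y)\succ0$ has a solution, then it has a rational solution that is computed by a rational program of length polynomial in $L$.*

*(d) Consider a strictly feasible $(SDLCP)$ that satisfies Assumption 1.1, has blocks of order at most two, and has rational data of length $L$. For every integer $T\ge2$ there is a rational program of length $L^{O(1)}\log T$ that computes a strictly feasible point with $\langle X,Y\rangle\le2^{-T}$.*

*Proof.* (a) Guess integers $a_i,b_i$ within the bounds just found, in a fixed encoding. Form $2^{a_i}$ and $2^{b_i}$, and run the method of Theorem 3.2 on (25) with $w=0$. Since $\log T(\mu)$ is polynomially bounded, the correct guess leads to polynomially many operations. Discard the guess if this bound is exceeded, if an operation is undefined, or if the output is not a strictly feasible point with $\delta(Z,\mu)\le1/8$.

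We next test whether the guess agrees exactly with (2). Let $\alpha$ be the trace of a block of $X(\mu)$ or $Y(\mu)$, and let $4^a$ be moderate. If $\alpha\ne4^a$, apply Theorem 1.2 to (1) together with the equation $t(\alpha-4^a)=1$. This shows that $|\alpha-4^a|\ge\eta$, with a moderate $\eta$ depending only on $L$. By (22) and $Y(\mu)=\mu X(\mu)^{-1}$, polynomially many further corrector steps determine every such $\alpha$ within $\eta/3$. The inequalities defining (2) can thus be decided exactly, and we discard the guess if one of them fails.

Exactly one guess survives. The point computed from it has $\langle X,Y\rangle\le\frac98n\mu<1/R'$. By (24) and (26), the instance is feasible if and only if its value $\lambda$ exceeds $-1/R'$. This gives unambiguous procedures for $(SOCF)$ and for its complement.

(b) An integer $z$ fails to be positive exactly if $1-z$ is positive. So if PosSLP is in NP, it is also in coNP. Then $\mathrm{NP}^{\mathrm{PosSLP}}=\mathrm{NP}$, and (a) applies.

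The converse follows from the reduction of Tarasov and Vyalyi (2008). We recall the argument to show that blocks of order two suffice. Because

$$(p-q)(p'-q')=\tfrac12(p+p')^2+\tfrac12(q+q')^2-\tfrac12(p+q')^2-\tfrac12(q+p')^2,$$

an instance of PosSLP can be rewritten as a question $\alpha\le\beta$, where $\alpha$ and $\beta$ are computed from $0$ and $1$ by additions and by $x\mapsto x^2/2$.

For each of these two programs, introduce a variable $x_g$ for every instruction. According to the type of the instruction, impose $x_g\ge0$, $x_g\ge1$, $x_g\ge x_h+x_l$ or $x_g\ge x_h^2/2$. The minimum of the output variable is the value of the program. This minimization problem is strictly feasible and has blocks of order at most two. Its dual has the same blocks and attains the same value.

Hence $\alpha\le\beta$ holds exactly if some primal feasible point for $\alpha$ has an objective value no larger than that of some dual feasible point for $\beta$. This is an instance of $(SOCF)$.

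(c) Record the operations performed in (a) for the correct guess. They form a rational program of polynomial length. Since $\lambda^*\ge1/R\ge1/R'$, (26) gives $\lambda>0$, and hence $A(y)\succ0$.

(d) By Theorem 1.2 and $X(1)Y(1)=I$, the eigenvalues of $X(1)$ and $Y(1)$ are moderate. Let $\mu:=2^{-T}/(2n)$. Monotonicity gives

$$\langle X(\mu),Y(1)\rangle+\langle X(1),Y(\mu)\rangle\le2n .$$

So the traces of the blocks of $Z(\mu)$ lie between $\mu/R_1$ and $R_1$, with a moderate $R_1$ independent of $T$. The numbers $\mu$, $2^{a_i}$ and $2^{b_i}$ therefore have rational programs of length $L^{O(1)}+O(\log T)$. Append the operations performed in Theorem 3.2. ∎

**Remark 4.1** The factor $\log T$ in (d) cannot be improved. A rational program of length $l$ produces fractions $p/q$ with $|q|\le2^{2^l}$, and $|\sqrt2-p/q|\ge1/(4q^2)$. So $l\ge\log_2T-O(1)$ is necessary already for the problem of maximizing $y$ subject to $y^2\le2$.
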